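\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{standassumption}{Standing Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mc}{\mathcal}
\newcommand{\op}{\operatorname}
\newcommand{\bs}{\boldsymbol}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\fineass}{\hfill$\blacksquare$}

\title{\LARGE \bf An exact sampling threshold for primal--dual convergence of the damped forward--backward algorithm in strongly monotone stochastic generalized Nash games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the damped forward--backward algorithm of Franci and Grammatico, with constant step sizes, on strongly monotone stochastic generalized Nash equilibrium problems whose sampled gradients have square-integrable bounds and Lipschitz constants. Let $\delta_k$ be a non-summable damping sequence and let $S_k$ be the number of samples that an agent has collected by iteration $k$. We show that some gradient approximation makes the actions and the multipliers converge almost surely to a solution, in every such game, if and only if $\sum_k\delta_k/S_k<\infty$. The lower bound holds for every estimator that an agent can form from its own samples and the actions entering its cost, provided that deterministic gradients are evaluated exactly. Thus, with constant damping, $O(\log k)$ new samples per iteration cannot guarantee convergence. For averages over fresh batches of size $N_k\to\infty$, the exact condition for convergence of the iterates is $\sum_k\delta_k/N_k<\infty$, so superlinear batch growth cannot be relaxed to linear growth.
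\end{abstract}

\section{Introduction}

In a generalized Nash equilibrium problem (GNEP), selfish agents compete for shared resources \cite{facchinei2010}. Most algorithms look for a variational equilibrium, at which all the agents attach the same multiplier to each shared constraint. In a market, this multiplier is the price of the resource and determines the payments. An equilibrium seeking algorithm should therefore settle on a price as well as on the actions.

With exact gradients and a strongly monotone pseudo-gradient, the preconditioned forward--backward (FB) algorithm does both \cite{yi2019,belgioioso2018}. Franci and Grammatico \cite{franci2019} carried it over to expected-value costs. Building on \cite{rosasco2016}, they add a damping step and average $N_k\geq c(k+k_0)^{1+a}$ sampled gradients at iteration $k$, where $a>0$. They observe that the primal--dual operator is not strictly monotone, which leads them to discard single-sample approximations, and they ask whether the damping is needed. In \cite{franci2020} they remove the damping and weaken the monotonicity assumption, while keeping the same batch growth.

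Such growth is the usual requirement of constant-step methods. The stochastic FB iteration is known to converge if its errors are summable \cite{combettes2015}, or unbiased with summable variances \cite{rosasco2016b}. The resulting condition $\sum_k1/N_k<\infty$ also appears in extragradient and forward--backward--forward methods \cite{iusem2017,bot2021}. For sampled constraints and vanishing steps, a weighted version is shown to be sufficient in \cite{liu2026}, where a fixed batch is shown to bias the equilibrium.

These sufficient conditions leave open how many samples the setting of \cite{franci2019} really calls for, and there are two reasons to hope for far fewer. First, the constraints are deterministic, so the noise enters only the actions, where strong monotonicity suppresses it. Second, a batch average is only one possible approximation. An agent could recycle old samples, use momentum or control variates, or accept a bias.

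In this paper, we determine how much can be gained. We keep the step sizes constant, allow any damping $\delta_k\in(0,1]$ with $\sum_k\delta_k=\infty$, and ask for almost sure convergence of the whole iterate, multipliers included, in every game that satisfies the assumptions of Section~\ref{sec:gnep}.
\begin{itemize}
\item Some approximation scheme achieves this if and only if $\sum_k\delta_k/S_k<\infty$, where $S_k=N_0+\dots+N_k$ (Theorem~\ref{th:any}). A scheme is an arbitrary estimator based on the agent's samples and on the actions that enter its cost; deterministic gradients are evaluated exactly. In particular, with one new sample per iteration, no constant damping works, whereas a slowly vanishing one does.
\item Averaging fresh batches achieves it if and only if $\sum_k\delta_k/N_k<\infty$, provided that $N_k\to\infty$ or $\inf_k\delta_k>0$ (Theorem~\ref{th:fresh}). A single game with bounded additive noise rules out all the exponents $-1<a\leq0$ in the batch rule of \cite{franci2019}.
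\end{itemize}
The lower bounds are the main contribution; the upper bounds use standard quasi-Fej\'er arguments. We know of no earlier necessary condition for these iterations that holds for all such estimators.

Our examples have one shared constraint and an interval of equilibrium prices. The curvature of the local sets turns an error $e$ into an excess demand of order at most $e^2$, which the price integrates. We shape the sets so that the sign of this excess changes infinitely often as $e\to0$. Second-order drift along a set of solutions is familiar from the study of stochastic gradient descent \cite{li2022}, and convex sets that oscillate across scales are a classical source of counterexamples \cite{shapiro1994,bolte2022}. Our statistical step is in the spirit of Rissanen's bound on cumulative prediction errors \cite{rissanen1984} and uses the argument of Jeulin's lemma \cite{jeulin1982}.

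\textit{Notation:} $\|\cdot\|$ is the Euclidean norm. For $\Phi\succ0$, we write $\langle x,y\rangle_\Phi=\langle\Phi x,y\rangle$, with norm $\|\cdot\|_\Phi$ and distance $\op{dist}_\Phi$. The largest absolute column and row sums of a matrix are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. The symbols $\op{proj}_C$, $\op N_C$ and $\op J_{\mc B}=(\op{Id}+\mc B)^{-1}$ stand for the projection, the normal cone and the resolvent. Vectors are stacked by $\op{col}$, and $\bs1$ is the vector of ones. Finally, $t_+=\max\{t,0\}$, and $\mathbb I\{\cdot\}$ is $1$ if its argument is true and $0$ otherwise.

\section{Generalized Nash equilibrium problem}\label{sec:gnep}

\subsection{Problem setup}
There are $N\geq2$ agents. Agent $i$ selects $x_i\in\Omega_i\subset\RR^{n_i}$ to minimize $\EE[J_i(\bs x,\xi)]$, where $\bs x=\op{col}(x_1,\dots,x_N)\in\RR^n$ and the law of $\xi$ is unknown. The agents share the constraint $\sum_iA_ix_i\leq\sum_ib_i$ in $\RR^m$, abbreviated $A\bs x\leq b$. We set $\bs\Omega=\prod_i\Omega_i$ and
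$$F(\bs x,\xi)=\op{col}\big((\nabla_{x_i}J_i(\bs x,\xi))_i\big),\quad\FF(\bs x)=\EE[F(\bs x,\xi)].$$

\begin{standassumption}
The sets $\Omega_i$ are compact and convex, and Slater's condition holds. Each $J_i$ is measurable, and is convex and continuously differentiable in $x_i$.\fineass
\end{standassumption}

\begin{standassumption}
On $\RR^n$, the mapping $\FF$ is strongly monotone with constant $\eta>0$ and Lipschitz continuous with constant $\ell$.\fineass
\end{standassumption}

The next condition takes the place of the variance bound in \cite{franci2019}.

\begin{standassumption}\label{ass:noise}
There is a function $M$ with $\EE[M(\xi)^2]<\infty$ such that, on $\bs\Omega$, $F(\cdot,\xi)$ is bounded in norm by $M(\xi)$ and is $M(\xi)$-Lipschitz continuous.\fineass
\end{standassumption}

The game has exactly one variational equilibrium $\bs x^*$. It is characterized by the existence of a multiplier $\lambda^*$, not necessarily unique, such that
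\begin{equation}\label{eq:kkt}
\begin{aligned}
0&\in\FF(\bs x^*)+\op N_{\bs\Omega}(\bs x^*)+A^\top\lambda^*,\\
0&\in b-A\bs x^*+\op N_{\RR^m_{\geq0}}(\lambda^*).
\end{aligned}
\end{equation}

\subsection{Operator-theoretic formulation}
Agent $i$ keeps a copy $\lambda_i\in\RR^m$ of the multiplier and an auxiliary variable $z_i\in\RR^m$, and exchanges them over a weighted graph with Laplacian $L$ and degrees $d_i$.

\begin{standassumption}
The communication graph is connected and has symmetric weights.\fineass
\end{standassumption}

Let $\mathbf L=L\otimes I_m$, $\mathbf A=\op{diag}(A_1,\dots,A_N)$, $\bar b=\op{col}((b_i)_i)$ and $\om=\op{col}(\bs x,\bs z,\bs\lambda)$. The operators of \cite{yi2019,franci2019} are
$$\bar{\mc A}(\om)=\begin{bmatrix}\FF(\bs x)\\0\\\bar b+\mathbf L\bs\lambda\end{bmatrix},\;\;
\bar{\mc B}(\om)=\begin{bmatrix}\op N_{\bs\Omega}(\bs x)+\mathbf A^\top\bs\lambda\\\mathbf L\bs\lambda\\\op N_{\RR^{Nm}_{\geq0}}(\bs\lambda)-\mathbf A\bs x-\mathbf L\bs z\end{bmatrix}.$$
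We write $\mc Z=\op{zer}(\bar{\mc A}+\bar{\mc B})$ and $\beta=\min\{1/(2\max_id_i),\eta/\ell^2\}$.

\begin{lemma}\label{lem:yp}\cite[Th.~2, Lem.~5]{yi2019}
$\bar{\mc A}$ is $\beta$-cocoercive, $\bar{\mc B}$ is maximally monotone and $\mc Z\neq\emptyset$. Every point of $\mc Z$ has $\bs x=\bs x^*$ and $\bs\lambda=\bs1\otimes\lambda^*$, with $\lambda^*$ satisfying \eqref{eq:kkt}.\fineass
\end{lemma}

\section{Sampling thresholds for forward--backward equilibrium seeking}

\subsection{Algorithm and approximation schemes}
Algorithm~\ref{alg} is the iteration of \cite{franci2019}, where $\hat F_i^k$ approximates the $i$th block of $\FF(\bs x^k)$.\footnote{We take the signs from the operator form of the iteration in \cite{franci2019}, which is the one analysed there; two signs differ in its printed listing. The bound on $\tau$ in Standing Assumption~\ref{ass:step} is that of \cite{yi2019}; it is printed reversed in \cite{franci2019}.}

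\begin{algorithm}
\caption{Damped stochastic forward--backward}\label{alg}
Agent $i$ starts from $x_i^0\in\Omega_i$, $z_i^0\in\RR^m$, $\lambda_i^0\in\RR^m_{\geq0}$ and, for $k\geq0$, computes
$$\begin{aligned}
&\tilde x_i^k=\op{proj}_{\Omega_i}\big[x_i^k-\alpha_i(\hat F_i^k+A_i^\top\lambda_i^k)\big]\\
&\tilde z_i^k=z_i^k-\nu_i[\mathbf L\bs\lambda^k]_i\\
&\tilde\lambda_i^k=\op{proj}_{\RR^m_{\geq0}}\big[\lambda_i^k+\sigma_i(A_i(2\tilde x_i^k-x_i^k)-b_i)\\
&\hspace{2.4cm}+\sigma_i[\mathbf L(2\tilde{\bs z}^k-\bs z^k-\bs\lambda^k)]_i\big].
\end{aligned}$$
The agents then set $\om^{k+1}=(1-\delta_k)\om^k+\delta_k\tilde{\om}^k$.
\end{algorithm}

\begin{standassumption}\label{ass:step}
The damping $\delta_k\in(0,1]$ is deterministic and $\sum_k\delta_k=\infty$. The step sizes are positive and, for some $\tau>1/(2\beta)$ and all $i$,
$$\begin{gathered}
\alpha_i^{-1}\geq\|A_i\|_1+\tau,\qquad\nu_i^{-1}\geq2d_i+\tau,\\
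\sigma_i^{-1}\geq\|A_i\|_\infty+2d_i+\tau.
\end{gathered}$$
Such step sizes are called admissible.\fineass
\end{standassumption}

The agents have independent streams $\xi_i^{(1)},\xi_i^{(2)},\dots$ of i.i.d.\ copies of $\xi$. At iteration $k$, each agent receives a deterministic number $N_k\geq1$ of new samples. We set $S_k=N_0+\dots+N_k$ and $S_{-1}=0$.

\begin{definition}\label{def:scheme}
An \emph{approximation scheme} for agent $i$ is a sequence of measurable maps that compute $\hat F_i^k$ from the samples $\xi_i^{(1)},\dots,\xi_i^{(S_k)}$, the current and past values of the actions that enter $J_i$, and an independent random seed. The maps may depend on $J_i,\Omega_i,A_i,b_i$ and on the parameters of the algorithm, but not on the law of $\xi$ or on the data of the other agents. If $J_i$ does not depend on $\xi$, then $\hat F_i^k$ is the exact gradient.\fineass
\end{definition}

There is no restriction on bias, memory or computation. Two examples are the \emph{fresh average} and the \emph{pooled average},
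\begin{align}
\hat F_i^k&=\frac1{N_k}\sum\nolimits_{s=S_{k-1}+1}^{S_k}\nabla_{x_i}J_i(\bs x^k,\xi_i^{(s)}),\label{eq:fresh}\\
\hat F_i^k&=\frac1{S_k}\sum\nolimits_{s=1}^{S_k}\nabla_{x_i}J_i(\bs x^k,\xi_i^{(s)}).\label{eq:pool}
\end{align}
The first has conditionally unbiased errors, as required in \cite{franci2019}. The second in general does not.

\subsection{Two families of games}
We call $f:\RR\to\RR$ a \emph{profile} if it is even, convex and continuously differentiable, with $f(0)=0$ and $|f'(t)|\leq|t|$. A profile is nondecreasing in $|t|$ and satisfies $0\leq f(t)\leq t^2/2$.

Given profiles $f_1,f_2$, agents $i=1,2$ choose $x_i=(u_i,v_i)$ in
\begin{equation}\label{eq:sets}
\Omega_i=\{(u,v):|u|\leq1,\ f_i(u)\leq v\leq1/2\}
\end{equation}
and have the costs
$$J_1=\tfrac12\|x_1\|^2-v_1-\zeta_1u_1,\quad J_2=\tfrac12\|x_2\|^2+3v_2-\zeta_2u_2.$$
Each agent $i\geq3$ has $\Omega_i=[0,1]$ and, unless stated otherwise, $J_i=x_i^2/2$. The only shared constraint is $v_1-v_2\leq0$. Thus $A_1=[0\;\,1]$, $A_2=-A_1$, $A_i=0$ for $i\geq3$, and we take all $b_i=0$. It remains to specify $\zeta_1$ and $\zeta_2$.
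\begin{itemize}
\item \emph{Game A} ($N\geq3$). For a parameter $\theta\in[1/4,3/4]$, we set $\zeta_1=\zeta_2=x_3-\theta$ and $J_3=(x_3-\xi)^2/2$, where $\xi$ is Bernoulli with mean $\theta$. Only agent $3$ faces uncertainty.
\item \emph{Game B} ($N\geq2$). The vector $\xi=(\zeta_1,\zeta_2)$ is uniform on $\{-1,1\}^2$.
\end{itemize}

In Game B, $\FF$ is the identity plus a constant. In Game A it is affine and, for increments $\Delta\bs x$,
$$\begin{aligned}
\langle\Delta\FF,\Delta\bs x\rangle&\geq\|\Delta\bs x\|^2-(|\Delta u_1|+|\Delta u_2|)|\Delta x_3|\\
&\geq(1-1/\sqrt2)\|\Delta\bs x\|^2,
\end{aligned}$$
while $\|\Delta\FF\|\leq(1+\sqrt2)\|\Delta\bs x\|$. A Slater point is $x_1=(0,1/8)$, $x_2=(0,1/4)$, $x_i=1/2$ for $i\geq3$. Hence both games satisfy our assumptions. The admissible step sizes do not depend on $\theta,f_1,f_2$, and those admissible for Game A are admissible for Game B.

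The normal cone of \eqref{eq:sets} at the origin is $\{0\}\times(-\infty,0]$. By \eqref{eq:kkt}, all the components of $\bs x^*$ are therefore zero, except for $x_3^*=\theta$ in Game A, and the set of multipliers is $[1,3]$.

\subsection{Main results}
We say that a run of Algorithm~\ref{alg} \emph{converges} if $\om^k$ tends to a point of $\mc Z$. In Games A and B, we say that it \emph{oscillates} if $\bs x^k\to\bs x^*$ and, for every $i$, the set of cluster points of $(\lambda_i^k)_k$ is the whole interval $[1,3]$. Both theorems hold for every connected graph.

\begin{theorem}\label{th:any}
(i) If $\sum_k\delta_k/S_k<\infty$, then Algorithm~\ref{alg} with the pooled average \eqref{eq:pool} converges a.s.\ in every game.

(ii) Let $\sum_k\delta_k/S_k=\infty$. In Game A, fix any admissible step sizes, any $x_3^0$ and any approximation scheme for agent $3$. Then, for almost every $\theta\in[1/4,3/4]$, there are profiles $f_1,f_2$ such that a.s., for every initialization of the other variables, either $x_3^k\not\to x_3^*$ or the run oscillates.
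\end{theorem}
\begin{proof}
See Section~\ref{sec:any}.
\end{proof}

For instance, with constant damping, $N_k=\lceil\log^{1+a}(k+2)\rceil$ new samples per iteration suffice for any $a>0$, and no scheme works in all games if $N_k=O(\log k)$. With $N_k=1$, the damping $\delta_k=\log^{-1-a}(k+3)$ suffices, and no scheme works in all games if $\delta_k\geq1/\log(k+3)$.

\begin{theorem}\label{th:fresh}
Let Algorithm~\ref{alg} use the fresh average \eqref{eq:fresh}.

(i) If $\sum_k\delta_k/N_k<\infty$, it converges a.s.\ in every game.

(ii) Let $\sum_k\delta_k/N_k=\infty$, and suppose that $N_k\to\infty$ or $\inf_k\delta_k>0$. Then there are profiles such that in Game B, a.s., the run fails to converge for all admissible step sizes and initial points. If $N_k/\log k\to\infty$, it a.s.\ oscillates.

(iii) There is one pair of profiles for which the run in Game B a.s.\ oscillates whenever the damping is constant and, for some $c_1,c_2,s>0$ and all large $k$,
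$$c_1k^s\leq N_k\leq c_2k\log k.$$
\end{theorem}
\begin{proof}
See Section~\ref{sec:fresh}.
\end{proof}

For $\inf_k\delta_k>0$, Theorem~\ref{th:fresh}(i) is already a consequence of \cite[Th.~3.2]{rosasco2016b}.

\section{Convergence and non-convergence analysis}

\subsection{Forward--backward splitting with errors}
The results of this subsection hold for any game and along any sequence of errors
$\epsilon^k=\op{col}((\hat F_i^k)_i)-\FF(\bs x^k)$. With $\alpha,\nu,\sigma$ the diagonal matrices of step sizes, let
$$\Phi=\begin{bmatrix}\alpha^{-1}&0&-\mathbf A^\top\\0&\nu^{-1}&-\mathbf L\\-\mathbf A&-\mathbf L&\sigma^{-1}\end{bmatrix}.$$
Diagonal dominance gives $\Phi\succeq\tau I$. Writing $\bar\epsilon^k=\op{col}(\epsilon^k,0,0)$, the first three updates of Algorithm~\ref{alg} are equivalent to
\begin{equation}\label{eq:incl}
\Phi(\om^k-\tilde{\om}^k)-\bar{\mc A}(\om^k)-\bar\epsilon^k\in\bar{\mc B}(\tilde{\om}^k).
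\end{equation}
Define $T=\op J_{\Phi^{-1}\bar{\mc B}}\circ(\op{Id}-\Phi^{-1}\bar{\mc A})$ and $R=\op{Id}-T$. By Lemma~\ref{lem:yp} and $2\beta\tau>1$, both factors of $T$ are nonexpansive in $\|\cdot\|_\Phi$. Hence $\mc Z=\op{zer}R$ is closed and convex, and
\begin{equation}\label{eq:pert}
\|\tilde{\om}^k-T\om^k\|_\Phi\leq\|\epsilon^k\|/\sqrt\tau.
\end{equation}

Thanks to strong monotonicity, even a biased error enters the basic estimate only through its square.

\begin{lemma}\label{lem:fejer}
There are $c_0,C_0>0$ such that, for all $\om^*\in\mc Z$ and all $k$,
\begin{equation}\label{eq:fejer}
\begin{aligned}
\|\om^{k+1}-\om^*\|_\Phi^2\leq{}&\|\om^k-\om^*\|_\Phi^2\\
&-c_0\delta_k\|R\om^k\|_\Phi^2+C_0\delta_k\|\epsilon^k\|^2.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Put $d=\tilde{\om}^k-\om^k$, $g=\bar{\mc A}(\om^k)-\bar{\mc A}(\om^*)$, $Q=\langle g,\om^k-\om^*\rangle$ and $X=\|\bs x^k-\bs x^*\|$. Then $Q\geq\beta\|g\|^2$ and $Q\geq\eta X^2$. By \eqref{eq:incl} and the monotonicity of $\bar{\mc B}$,
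$$\langle\Phi d+g+\bar\epsilon^k,\ \om^k-\om^*+d\rangle\leq0.$$
The increment of $\|\om^k-\om^*\|_\Phi^2$, divided by $\delta_k$, equals $2\langle d,\om^k-\om^*\rangle_\Phi+\delta_k\|d\|_\Phi^2$. It is therefore at most
$$-\tau\|d\|^2-2Q+2\|g\|\|d\|+2\|\epsilon^k\|(X+\|d\|).$$
Fix $\kappa\in(1/(2\beta\tau),1)$. Since $2\|g\|\|d\|\leq2\kappa Q+\|d\|^2/(2\kappa\beta)$, this is at most
$$-\big(\tau-\tfrac1{2\kappa\beta}\big)\|d\|^2-2(1-\kappa)\eta X^2+2\|\epsilon^k\|(X+\|d\|).$$
Young's inequality bounds the last expression by $-c\|d\|^2+C\|\epsilon^k\|^2$ for some $c,C>0$. Finally, \eqref{eq:pert} gives $\|R\om^k\|_\Phi^2\leq2\|d\|_\Phi^2+2\|\epsilon^k\|^2/\tau$.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $\mc K=\{0\}\times\ker\mathbf L\times\{0\}$.
\begin{itemize}
\item[(i)] If $\sum_k\delta_k\|\epsilon^k\|^2<\infty$, then the run converges.
\item[(ii)] If $\epsilon^k\to0$ and $\mc Z$ is the sum of $\mc K$ and a compact set, then $\op{dist}_\Phi(\om^k,\mc Z)\to0$ and $\om^{k+1}-\om^k\to0$.
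\end{itemize}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:fejer}, $\|\om^k-\om^*\|_\Phi$ has a finite limit for every $\om^*\in\mc Z$, and $\sum_k\delta_k\|R\om^k\|_\Phi^2<\infty$. As $\sum_k\delta_k=\infty$, some cluster point of $(\om^k)$ lies in $\mc Z$. The distance to that point must tend to zero.

(ii) Nonexpansiveness of $T$ is equivalent to
$$\langle R\om-R\om',\om-\om'\rangle_\Phi\geq\tfrac12\|R\om-R\om'\|_\Phi^2.$$
The operators $\bar{\mc A}$, $\bar{\mc B}$, and hence $R$, are invariant under translations by $\mc K$. Fix $r>0$. The set of points at distance exactly $r$ from $\mc Z$ is compact modulo $\mc K$, so $\|R\cdot\|_\Phi$ has a minimum $\rho>0$ on it.

Let $\op{dist}_\Phi(\om,\mc Z)\geq r$ and let $\om^*$ be the nearest point of $\mc Z$. Put $h=(\om-\om^*)/\|\om-\om^*\|_\Phi$. The point $\om'=\om^*+rh$ is at distance $r$ from $\mc Z$, and
$$\|R\om\|_\Phi\geq\langle R\om,h\rangle_\Phi\geq\langle R\om',h\rangle_\Phi\geq\rho^2/(2r).$$
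Let $D_k=\op{dist}_\Phi(\om^k,\mc Z)^2$. By \eqref{eq:fejer}, there is $c>0$ such that, for all large $k$, $D_{k+1}\leq D_k-c\delta_k$ if $D_k\geq r^2$, and $D_{k+1}\leq2r^2$ otherwise. Since $\sum_k\delta_k=\infty$, we get $\limsup_kD_k\leq2r^2$. As $r$ is arbitrary, $D_k\to0$. Then $R\om^k\to0$, and \eqref{eq:pert} gives the last claim.
\end{proof}

\subsection{Drift of the multipliers}
Both games reduce to one deterministic system. Given \emph{inputs} $e_1^k,e_2^k\in[-1,1]$, the \emph{driven system} is Algorithm~\ref{alg} applied to Game B with errors $\epsilon_i^k=(-e_i^k,0)$ for $i=1,2$ and $\epsilon_i^k=0$ for $i\geq3$.
\begin{itemize}
\item Game B with \eqref{eq:fresh} or \eqref{eq:pool} is the driven system in which $e_i^k$ is the sample mean of $\zeta_i$ used by agent $i$.
\item In Game A we have $A_3=0$. Hence all the variables other than $x_3$ coincide with those of the driven system with $e_1^k=e_2^k=x_3^k-\theta$.
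\end{itemize}
For the driven system, Lemma~\ref{lem:yp} and the definition of $\bar{\mc B}$ give
$$\mc Z=\{0\}\times\ker L\times\{t\bs1:1\leq t\leq3\}.$$
For $i=1,2$ we have $\alpha_i,\sigma_i<1$ and $(\tilde u_i^k,\tilde v_i^k)=\op{proj}_{\Omega_i}(y_i^k,w_i^k)$, where
\begin{equation}\label{eq:yw}
\begin{aligned}
y_i^k&=(1-\alpha_i)u_i^k+\alpha_ie_i^k,\\
w_1^k&=(1-\alpha_1)v_1^k-\alpha_1(\lambda_1^k-1),\\
w_2^k&=(1-\alpha_2)v_2^k-\alpha_2(3-\lambda_2^k).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:proj}
Let $i\in\{1,2\}$, $|y|\leq1$, $w\geq-3$ and $(\tilde u,\tilde v)=\op{proj}_{\Omega_i}(y,w)$. Then $|\tilde u|\leq|y|\leq5|\tilde u|$. If $w\leq0$, then $\tilde v=f_i(\tilde u)$.
\end{lemma}
\begin{proof}
If $w\geq f_i(y)$, the projection is $(y,\min\{w,1/2\})$, and $w\leq0$ forces $w=f_i(y)=0$. Otherwise, the projection of $(y,w)$ onto the epigraph of $f_i$ is a point $(u,f_i(u))$ with
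$$y=u+sf_i'(u),\qquad s=f_i(u)-w\geq0.$$
Since $uf_i'(u)\geq0$, we get $|u|\leq|y|\leq(1+s)|u|$. Thus this point lies in $\Omega_i$ and equals $(\tilde u,\tilde v)$. Moreover, $s\leq7/2$.
\end{proof}

From now on, a \emph{window} $I$ is a finite set of consecutive iterations, and $\sum_I$ is the sum over $k\in I$. For $i=1,2$, let $U_i(I)=\sum_I\delta_kf_i(\tilde u_i^k)$.

\begin{lemma}\label{lem:compare}
If $\lambda_1^k\leq4$ for all $k\in I$, then, for $i=1,2$,
$$\sum\nolimits_I\delta_kf_i\Big(\frac{\alpha_ie_i^k}6\Big)-1\leq U_i(I)\leq\sum\nolimits_I\delta_kf_i(e_i^k)+\frac1{\alpha_i}.$$
\end{lemma}
\begin{proof}
Since $\lambda_1^k\leq4$ and $\lambda_2^k\geq0$, we have $w_i^k\geq-3$ on $I$, so Lemma~\ref{lem:proj} applies. We drop the index $i$. Convexity gives $f(u^{k+1})\leq(1-\delta_k)f(u^k)+\delta_kf(\tilde u^k)$. Summing over $I$,
\begin{equation}\label{eq:uU}
\sum\nolimits_I\delta_kf(u^k)\leq U(I)+1/2.
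\end{equation}
Next, $f(\tilde u^k)\leq f(y^k)\leq(1-\alpha)f(u^k)+\alpha f(e^k)$. Multiplying by $\delta_k$, summing and using \eqref{eq:uU} yields the upper bound. Lemma~\ref{lem:proj} and \eqref{eq:yw} also give
\begin{equation}\label{eq:ebound}
\alpha|e^k|\leq5|\tilde u^k|+|u^k|.
\end{equation}
Hence $f(\alpha e^k/6)\leq\frac56f(\tilde u^k)+\frac16f(u^k)$, and the lower bound follows from \eqref{eq:uU} in the same way.
\end{proof}

We say that the profiles \emph{alternate} along the inputs if, for $i=1,2$ and every $c\in(0,1]$,
\begin{equation}\label{eq:alt}
\sup_I\ \sum\nolimits_I\delta_k\big[f_i(ce_i^k)-f_{3-i}(e_{3-i}^k)\big]=\infty.
\end{equation}
This property involves neither the step sizes nor the initial point. The summands are bounded, so the supremum remains infinite if we consider only windows that start after a given iteration.

\begin{lemma}\label{lem:sweep}
If the profiles alternate, the driven system does not converge. If moreover $e_1^k,e_2^k\to0$, it oscillates.
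\end{lemma}
\begin{proof}
Suppose that $\op{dist}_\Phi(\om^k,\mc Z)\to0$. Then $\bs x^k$, $L\bs z^k$, $L\bs\lambda^k$ and $L\tilde{\bs z}^k$ tend to zero. All the sequences $(\lambda_i^k)_k$ have the same lower and upper limits, which satisfy $1\leq\underline\lambda\leq\overline\lambda\leq3$. In particular, Lemmas~\ref{lem:proj} and~\ref{lem:compare} apply from some iteration on. We claim that $\underline\lambda=1$ and $\overline\lambda=3$.

Consider the bounded sequence
$$\Lambda^k=\sum\nolimits_{i=1}^N\lambda_i^k/\sigma_i-(v_1^k-v_2^k).$$
Using $t_+\geq t$ and $\bs1^\top L=0$ in the dual update, we obtain $\sum_i(\tilde\lambda_i^k-\lambda_i^k)/\sigma_i\geq A\tilde{\bs x}^k+A(\tilde{\bs x}^k-\bs x^k)$. After multiplication by $\delta_k$, this reads
\begin{equation}\label{eq:drift}
\Lambda^{k+1}-\Lambda^k\geq\delta_k(\tilde v_1^k-\tilde v_2^k).
\end{equation}
Equality holds when all the dual projections have nonnegative arguments.

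If $\overline\lambda<3$, then $w_2^k\leq0$ for large $k$, so $\tilde v_2^k=f_2(\tilde u_2^k)$. We always have $\tilde v_1^k\geq f_1(\tilde u_1^k)$. By \eqref{eq:drift}, $\Lambda^k$ increases by at least $U_1(I)-U_2(I)$ over any late window $I$. By Lemma~\ref{lem:compare} and \eqref{eq:alt} with $i=1$ and $c=\alpha_1/6$, these increases are arbitrarily large, a contradiction.

If $\underline\lambda>1$, then $w_1^k\leq0$ and $\tilde v_1^k=f_1(\tilde u_1^k)$ for large $k$. The argument of the $i$th dual projection is
$$\lambda_i^k+2\sigma_iA_i\tilde x_i^k+o(1)\geq\lambda_i^k-1+o(1),$$
which is eventually positive. So \eqref{eq:drift} is eventually an equality, and $\Lambda^k$ decreases by at least $U_2(I)-U_1(I)$ over any late window. Lemma~\ref{lem:compare} and \eqref{eq:alt} with $i=2$ and $c=\alpha_2/6$ again give a contradiction.

This proves the claim, which excludes convergence to a point of $\mc Z$. If the inputs tend to zero, Lemma~\ref{lem:conv}(ii) shows that our initial supposition holds and that $\lambda_i^{k+1}-\lambda_i^k\to0$. Every point between $\underline\lambda=1$ and $\overline\lambda=3$ is then a cluster point.
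\end{proof}

\subsection{Construction of the local sets}
We obtain alternating profiles by a gliding hump argument. For an integer $p\geq1$, let $\mu(p)$ be the least $K$ such that, for both $i=1$ and $i=2$,
\begin{equation}\label{eq:mu}
\sum_{k<K}\delta_k\Big[\frac{(e_i^k)^2}{p^2}-\mathbb I\{|e_{3-i}^k|>1/p\}\Big]\geq p.
\end{equation}
We set $\mu(p)=\infty$ if there is no such $K$.

\begin{lemma}\label{lem:hump}
(i) For every $G:\NN\to\NN$, there are profiles that alternate for all dampings and inputs such that $\mu(p)\leq G(p)$ for all large $p$.

(ii) For any given damping and random inputs, there are deterministic profiles that alternate a.s.\ on the event that $\mu(p)<\infty$ for all $p$.
\end{lemma}
\begin{proof}
(i) Let $p_1=4$, $p_{j+1}=2p_j+G(p_j)$ and
\begin{equation}\label{eq:profiles}
f_i(t)=\sum_{j\equiv i\ (\mathrm{mod}\ 2)}\frac1{p_j}\Big(|t|-\frac1{p_{j+1}}\Big)_+^2.
\end{equation}
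These are profiles because $\sum_j1/p_j\leq1/2$. Fix $i$ and $c\in(0,1]$. Take $j\equiv i$ so large that $p=p_j$ satisfies $p\geq c^{-2}$ and $\mu(p)\leq G(p)$, and write $p'=p_{j+1}$.

Let $|t|\leq1$. We keep only the $j$th term of $f_i$ and use $(a-r)_+^2\geq a^2-2ar$ for $a,r\geq0$. This gives
$$f_i(ct)\geq(c^2t^2-2/p')/p\geq t^2/p^2-1/p'.$$
In $f_{3-i}(t)$, the terms of index below $j$ add up to at most $1$, and they vanish if $|t|\leq1/p$. Those of index above $j$ add up to at most $2/p'$. Therefore
$$f_{3-i}(t)\leq\mathbb I\{|t|>1/p\}+2/p'.$$
The window $\{0,\dots,\mu(p)-1\}$ has at most $p'$ elements. By \eqref{eq:mu}, the sum in \eqref{eq:alt} over this window is at least $p_j-3$. Letting $j\to\infty$ proves \eqref{eq:alt}.

(ii) Choose $G(p)$ with $\PP(G(p)<\mu(p)<\infty)\leq2^{-p}$, and apply the Borel--Cantelli lemma and (i).
\end{proof}

\subsection{Arbitrary approximation schemes}\label{sec:any}
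The last ingredient says that no estimator has square-summable errors below the threshold of Theorem~\ref{th:any}.

\begin{lemma}\label{lem:stat}
Let $\hat\theta_k$ be a measurable function of a random seed and of the first $S_k$ terms of an independent i.i.d.\ Bernoulli sequence with mean $\theta$. Suppose that neither the functions nor the law of the seed depend on $\theta$. If $\sum_k\delta_k/S_k=\infty$, then, for almost every $\theta\in[1/4,3/4]$,
$$\sum\nolimits_k\delta_k(\hat\theta_k-\theta)^2=\infty\quad\text{a.s.}$$
\end{lemma}
\begin{proof}
Draw $\theta$ uniformly from $[1/4,3/4]$, and let $\PP$ be the joint law. By Stirling's formula, there is an absolute constant $C_1$ such that
$$\tbinom Sj\theta^j(1-\theta)^{S-j}\leq C_1/\sqrt S$$
for all $S\geq1$, $0\leq j\leq S$ and $\theta\in[1/4,3/4]$.

Let $S=S_k$ and $r>0$, and condition on the seed. Given $\theta$, a binary string of length $S$ with $j$ ones has probability at most $C_1S^{-1/2}/\binom Sj$. The string determines $\hat\theta_k$, and the values of $\theta$ within $r/\sqrt S$ of $\hat\theta_k$ have prior mass at most $4r/\sqrt S$. Summing over all strings,
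\begin{equation}\label{eq:anti}
\PP\big(|\hat\theta_k-\theta|\leq r/\sqrt{S}\big)\leq\frac{4C_1r(S+1)}S\leq8C_1r.
\end{equation}
Suppose that, for some $B<\infty$, the event $E=\{\sum_k\delta_k(\hat\theta_k-\theta)^2\leq B\}$ has probability $q>0$. Take $r=q/(16C_1)$. By \eqref{eq:anti}, for each $k$ we have $(\hat\theta_k-\theta)^2>r^2/S_k$ on a subset of $E$ of probability at least $q/2$. Hence
$$B\geq\sum_k\delta_k\EE\big[(\hat\theta_k-\theta)^2\,\mathbb I\{E\}\big]\geq\frac{qr^2}2\sum_k\frac{\delta_k}{S_k}=\infty,$$
which is impossible. So the series diverges $\PP$-a.s., and Fubini's theorem gives the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:any}]
(i) Fix a coordinate of $F$. Let $Y_S$ be the supremum over $\bs x\in\bs\Omega$ of the absolute difference between its average over $S$ samples and its mean. For a class of functions that is indexed by a bounded subset of $\RR^n$, with a square-integrable envelope and a square-integrable Lipschitz constant in the index, one has $\EE[Y_S]=O(S^{-1/2})$ \cite[Ex.~19.7, Cor.~19.35]{vaart1998}. This applies by Standing Assumption~\ref{ass:noise}.

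Replacing one sample $\xi$ by $\xi'$ changes $Y_S$ by at most $(M(\xi)+M(\xi'))/S$. The Efron--Stein inequality then gives $\op{Var}(Y_S)\leq2\EE[M^2]/S$. Thus $\EE[Y_S^2]=O(1/S)$ and $\EE\|\epsilon^k\|^2=O(1/S_k)$. It follows that $\sum_k\delta_k\|\epsilon^k\|^2<\infty$ a.s., and Lemma~\ref{lem:conv}(i) applies.

(ii) We have $A_3=0$, and $x_3$ is the only action that enters $J_3$. By Definition~\ref{def:scheme} and induction, $x_3^k$ is a function of the seed and of the first $S_k$ samples of agent $3$. This function does not depend on $\theta$, on the profiles or on the other initial values.

By Lemma~\ref{lem:stat}, for almost every $\theta$, the inputs $e_1^k=e_2^k=x_3^k-\theta$ satisfy $\sum_k\delta_k(e_i^k)^2=\infty$ a.s. Fix such a $\theta$. Since the inputs do not depend on the profiles, we may choose the profiles by Lemma~\ref{lem:hump}(ii).

On the event $x_3^k\to\theta$, only finitely many of the indicators in \eqref{eq:mu} are nonzero for each $p$. Hence, a.s.\ on this event, $\mu(p)<\infty$ for all $p$ and the profiles alternate. By Lemma~\ref{lem:sweep}, the run then oscillates.
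\end{proof}

\subsection{Sample average approximation with fresh batches}\label{sec:fresh}

\begin{proof}[Proof of Theorem~\ref{th:fresh}]
(i) The new samples are independent of $\bs x^k$, so $\EE\|\epsilon^k\|^2\leq\EE[M^2]/N_k$. Lemma~\ref{lem:conv}(i) therefore applies a.s.

(ii) The inputs are independent and do not depend on the profiles. Each $e_i^k$ is the mean of $N_k$ random signs, so
$$\EE[(e_i^k)^2]=1/N_k,\qquad\EE[(e_i^k)^4]\leq3/N_k^2.$$
Suppose first that $N_k\to\infty$, and let $V_K=\sum_{k<K}\delta_k/N_k\to\infty$. The variance of $\delta_k(e_i^k)^2$ is at most $3(V_{k+1}-V_k)$, and $\sum_k(V_{k+1}-V_k)/V_{k+1}^2<\infty$. Kolmogorov's strong law gives
\begin{equation}\label{eq:slln}
V_K^{-1}\sum\nolimits_{k<K}\delta_k(e_i^k)^2\to1\quad\text{a.s.}
\end{equation}
Fix $p$ and let $H_K=\sum_{i=1}^2\sum_{k<K}\delta_k\mathbb I\{|e_i^k|>1/p\}$. By Markov's inequality,
$$\EE[H_K]\leq6p^4\sum\nolimits_{k<K}\delta_k/N_k^2=o(V_K).$$
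Fatou's lemma gives $\liminf_KH_K/V_K=0$ a.s. Together with \eqref{eq:slln}, this shows that $\mu(p)<\infty$ a.s. Lemmas~\ref{lem:hump}(ii) and~\ref{lem:sweep} now exclude convergence.

If $N_k/\log k\to\infty$, then Hoeffding's bound
\begin{equation}\label{eq:hoeff}
\PP(|e_i^k|>r)\leq2\exp(-N_kr^2/2)
\end{equation}
is summable for every $r>0$. So the inputs tend to zero and the run oscillates, a.s.

Suppose finally that $N_k\not\to\infty$ and $\inf_k\delta_k>0$, and take any profiles. Since $\PP(e_1^k=1)=2^{-N_k}$, a.s.\ $e_1^k=1$ infinitely often. Convergence would imply $u_1^k\to0$ and $\tilde u_1^k=u_1^k+(u_1^{k+1}-u_1^k)/\delta_k\to0$. By \eqref{eq:ebound} we would get $e_1^k\to0$, a contradiction.

(iii) Take the profiles \eqref{eq:profiles} with $G(p)=\lceil\exp(\exp(\exp p))\rceil$. By \eqref{eq:hoeff}, a.s.\ $|e_i^k|\leq k^{-s/3}$ for all large $k$. The indicators in \eqref{eq:mu} therefore add up to at most $p^{3/s}+B$, where $B$ is a.s.\ finite and does not depend on $p$. Moreover, $V_K\geq2c_3\log\log K$ for some $c_3>0$ and all large $K$. By \eqref{eq:slln}, for $K=G(p)$ and all large $p$, the left side of \eqref{eq:mu} is at least
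$$c_3p^{-2}\exp(p)-p^{3/s}-B\geq p.$$
Thus $\mu(p)\leq G(p)$ for all large $p$, a.s., and Lemmas~\ref{lem:hump}(i) and~\ref{lem:sweep} conclude the proof.
\end{proof}

\subsection{Discussion}
The thresholds are a consequence of non-unique dual solutions. If $\mc Z$ is a single point modulo $\mc K$, Lemma~\ref{lem:conv}(ii) shows that vanishing errors already make the actions and the multipliers converge. The lack of strict monotonicity noted in \cite{franci2019} is thus a real obstruction, although no noise enters the dual updates directly.

In Theorem~\ref{th:any}(ii), the local sets depend on the scheme and have an irregular boundary. This dependence can be moved to the costs. Let $f_1,f_2$ be the profiles \eqref{eq:profiles} chosen in the proof and put $g_i=\sqrt{2f_i}$. Each $g_i$ is $1$-Lipschitz, being a weighted $\ell^2$ norm of $1$-Lipschitz functions with total weight at most one. In Game A, use the profile $t^2/2$ in both sets and let $\zeta_i=g_i(x_3-\theta)$. The bounds on $\FF$ and the solutions are unchanged, and the inputs become $g_i(e^k)$ with $e^k=x_3^k-\theta$. The bracket in \eqref{eq:alt} becomes
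$$c^2f_i(e^k)-f_{3-i}(e^k)\geq f_i(ce^k)-f_{3-i}(e^k).$$
Hence the lower bound also holds with fixed quadratic local constraints.

Our lower bounds do not cover vanishing step sizes, polyhedral local sets, or estimators that use the multipliers as feedback.

\section{Case study: a market with quadratic data}
For the most natural single-sample scheme, no irregular data are needed at all. Consider Game B with $f_1(t)=f_2(t)=t^2/2$. We can read agent $1$ as a load that consumes $1+v_1$ and agent $2$ as a generator that produces $1+v_2$. Each has a minimum level that grows quadratically with an operating variable $u_i$. At the equilibrium, both are at their minimum, one unit is traded, and every price in $[1,3]$ clears the market.

\begin{proposition}
In this game, let the damping be constant, let $N_k=1$ and use the pooled average \eqref{eq:pool}. Then a.s.\ the run oscillates, for all admissible step sizes and initial points.
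\end{proposition}
\begin{proof}
We have $e_i^k=W_i(k+1)/(k+1)$, where $W_1,W_2$ are independent simple random walks. Hence the inputs tend to zero a.s. Fix $i$ and $B\in\NN$. Let $E_K$ be the event that
$$W_i(s)>B\sqrt K,\quad|W_{3-i}(s)|<\sqrt K\quad\text{for }K<s\leq2K.$$
Donsker's theorem gives $\liminf_K\PP(E_K)>0$. So, with positive probability, $E_K$ occurs infinitely often. This event is invariant under finite permutations of the increments of $(W_1,W_2)$, and by the Hewitt--Savage law its probability is one.

On $E_K$, the sum in \eqref{eq:alt} over the window $\{K,\dots,2K-1\}$ is at least $(\delta/2)(c^2B^2/4-1)$. Since $B$ is arbitrary, the profiles alternate a.s., and Lemma~\ref{lem:sweep} applies.
\end{proof}

Thus the agents learn the equilibrium quantities and asymptotically agree with each other on the price, yet the payment for the traded unit keeps moving between $1$ and $3$.

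\section{Conclusion}
With constant step sizes, strong monotonicity does not remove the summability requirement from the damped forward--backward algorithm when the multipliers are to converge. For growing fresh batches the exact condition is $\sum_k\delta_k/N_k<\infty$. Reusing the samples relaxes it to $\sum_k\delta_k/S_k<\infty$, and no approximation scheme in the sense of Definition~\ref{def:scheme} does better. It would be interesting to know whether the same thresholds govern extragradient and forward--backward--forward equilibrium seeking.

\end{document}
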